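\documentclass[runningheads,envcountsame,a4paper]{llncs}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{enumerate}

\let\leq\leqslant
\let\geq\geqslant
\let\eps\varepsilon
\let\Ld\Lambda
\def\ZZ{\mathbb Z}
\def\NN{\mathbb N}
\def\A{{\mathcal A}}
\def\EXP{\mathbf{EXP}}
\def\BPP{\mathbf{BPP}}
\def\PSPACE{\mathbf{PSPACE}}
\def\poly{\mathop{\mathrm{poly}}\nolimits}
\def\adv{\mathop{\mathrm{adv}}\nolimits}
\def\tile#1{\langle #1\rangle}

\title{Average-Case Hardness of Two-Heap Subtraction Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Gurvich and Vyalyi constructed a finite subtraction game in a large
fixed dimension whose winner is hard to compute in the worst case. We
construct a game on two heaps, with finitely many moves that only remove
pebbles, whose winner is hard even to guess. Let $N$ be a large perfect
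square, and split $N$ pebbles between the heaps, all $N+1$ splits being
equally likely. Every deterministic one-tape Turing machine running in
time $O(2^{n/9})$, where $n$ is the input length, names the winner with
probability $1/2\pm N^{-\Omega(1)}$. This bound is unconditional.

In the same game, guessing the winner of a uniformly random position of
$[0,N]^2$ with advantage $1/\poly(\log N)$ is $\EXP$-hard under
randomized reductions. Moreover, every positional strategy computed by a
machine as above can be beaten from every position that is far enough
from the axes and from the diagonal.
\end{abstract}

\section{Introduction}\label{sect:intro}

A vector subtraction game, in the sense of Golomb~\cite{Golomb}, is
played on a fixed number of heaps. The players take turns subtracting
vectors of a given finite set from the vector of heap sizes. With one
heap the outcomes are eventually periodic, so every such game is solvable
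in polynomial time.

With several heaps the games can compute. Larsson and
W\"astlund~\cite{LW} made them simulate cellular automata and deduced
that equivalence of games is undecidable. Fink~\cite{Fink} obtained
universal computation on three heaps. Gurvich and Vyalyi~\cite{GV20}
turned the simulation of~\cite{LW} into a lower bound: some fixed game
requires time $\Omega(2^{n/11})$ on inputs of length~$n$. The journal
version~\cite{GV21} gives an $\EXP$-complete game.

All these constructions use moves that add pebbles to some heaps. For
games in which pebbles are only removed, it was conjectured
in~\cite{GV21} that the losing positions form a semilinear set, which
would make each game solvable in polynomial time. Larsson, Saha and
Yokoo~\cite{LSY} proved that on two heaps all rows and columns of
outcomes are eventually periodic. They also found games that look chaotic
in experiments. See Parfenov and Vyalyi~\cite{PV} for a recent account,
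and for hardness results in which boundary conditions are a part of the
input.

The known hardness results say nothing about a typical position.
In~\cite{GV20} the hard positions lie in a two-dimensional plane of a
board of high dimension. In~\cite{Fink} the computation occupies the
slice $\NN^2\times\{1\}$ of $\NN^3$. Both sets have density zero, so
these results are compatible with a fast algorithm that is right almost
everywhere. The only obvious limit to hardness is that a tossed coin
names the winner with probability~$1/2$.

We show that this limit is attained, in the least possible dimension and
with moves that only remove pebbles. Our game has three properties.
\begin{itemize}
\item Deterministic algorithms with a small exponential time bound are
  asymptotically no better than a coin on positions with $N$ pebbles in
  total, where $N$ runs over the numbers $\lfloor m^{1/\beta}\rfloor$
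  (Theorem~\ref{th:main}). Any rational $0<\beta<1$ is allowed; the game
  and the time bound depend on~it. No complexity assumption is used.
\item Beating the coin by $1/\poly(\log N)$ on the whole square
  $[0,N]^2$ is $\EXP$-hard under randomized reductions
  (Theorem~\ref{th:exp}).
\item A deterministic positional strategy with the same time bound as
  above guarantees a win from no position outside three strips of bounded
  width (Theorem~\ref{th:play}).
\end{itemize}
In particular, the semilinearity conjecture fails. Note that the
unconditional bound does not cover all totals~$N$. For probabilistic
algorithms an assumption is unavoidable: hardness of guessing on the
square turns out to be equivalent to $\EXP\ne\BPP$.

The main obstacle is the algorithm that always answers ``the first player
wins''. Periodic circuits such as Fink's are insulated by making most
positions winning, and then this algorithm does very well. To defeat it,
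half of the positions must be losing. But the losing set is disjoint from
its translate by any move. So at density $1/2$ almost every move must
change the outcome, and there is no room for circuits on a set of
positive density. We therefore confine the computation to a layer of
sublinear width along the axes. The layer fills the rest of the board
with stripes of the two checkerboard patterns and decides which stripe
gets which pattern.

Section~\ref{sect:basic} gives definitions and exact statements, and
Section~\ref{sect:outline} gives the plan of the argument. The game is
built from an automaton in Section~\ref{sect:game}, and the automaton is
built from a Turing machine in Section~\ref{sect:CA}. The patterns of the
stripes are chosen in Section~\ref{sect:color}. The theorems are derived
in Section~\ref{sect:proofs}.

\section{Concepts and Results}\label{sect:basic}

\subsection{Subtraction Games}

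Let $\NN=\{0,1,\dots\}$. A \emph{two-heap subtraction game} is given by a
finite \emph{difference set} $D\subset\NN^2\setminus\{(0,0)\}$. Its
positions are the points of $\NN^2$. A move subtracts a vector of $D$,
provided that the result lies in $\NN^2$. A player who has no move loses.

We write $p(x,y)=1$ if the player to move at $(x,y)$ can force a win (an
\emph{N-position}) and $p(x,y)=0$ otherwise (a \emph{P-position}). Thus a
position is an N-position iff it has a move to a P-position. The
\emph{total} of a vector $(x,y)$ is $x+y$, and its \emph{parity} is the
parity of the total.

A (positional) \emph{strategy} assigns a vector of $D$ to each position.
It \emph{wins from} a position if the player who starts there and follows
the strategy wins against every opponent. An illegal move counts as a
loss.

\subsection{Guessing the Winner}

Let
\[
 X_N=\{(x,y)\in\NN^2: x+y=N\},\qquad Y_N=\{0,\dots,N\}^2 .
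\]
The \emph{advantage} of a Boolean function $F$ on a finite set $X$ of
positions is
\[
 \adv(F,X)=\Bigl|\Pr_{v\in X}[F(v)=p(v)]-\frac12\Bigr|,
\]
where $v$ is uniform. For a probabilistic algorithm the probability is
also taken over its coins. Positions are written in binary. As
in~\cite{GV20}, Turing machines are the one-tape machines
of~\cite{Sipser}, and running time is measured on them. Algorithms are
deterministic unless stated otherwise. Logarithms are to base~2.

Fix rational numbers $\beta,\gamma>0$ with $\beta+2\gamma<1$, and put
$S=\{\lfloor m^{1/\beta}\rfloor: m\geq1\}$.

\begin{theorem}\label{th:main}
There exist a two-heap subtraction game $D$ and a constant $\eta>0$ such
that every algorithm $\A$ running in time $O((x+y)^\gamma)$ satisfies
\[
 \adv(\A,X_N)\leq N^{-\eta}
\]
for all sufficiently large $N\in S$.
\end{theorem}

\begin{example}
Take $\beta=1/2$ and $\gamma=2/9$. The input length $n$ is at most
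$2\log(x+y)+O(1)$. So the theorem applies to all algorithms running in
time $O(2^{n/9})$ and to all large totals that are perfect squares.
\end{example}

The next two theorems concern the game $D$ constructed for
Theorem~\ref{th:main}.

\begin{theorem}\label{th:exp}
For every $L\in\EXP$ there exist a polynomial $q$ and a probabilistic
oracle algorithm $R$ with the following property. Let $w$ be a word, let
$n=\lceil\log N\rceil\geq q(|w|)$, and let $X$ be $X_N$ or $Y_N$. Suppose
that $\adv(F,X)\geq\eps\geq2^{-n^{1/4}}$. Given $w$, $N$, $\eps$, the
type of $X$ and the oracle $F$, the algorithm $R$ runs in time
$\poly(n,1/\eps)$ and decides whether $w\in L$ with probability at least
$2/3$.
\end{theorem}

\begin{corollary}\label{cor:bpp}
A probabilistic polynomial time algorithm with advantage at least
$1/\poly(\log N)$ on $Y_N$ for all large $N$ exists iff $\EXP=\BPP$.
\end{corollary}

\begin{theorem}\label{th:play}
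For every strategy computable in time $O((x+y)^\gamma)$ there exists a
constant $C$ such that the strategy wins from no position with
$\min(x,y,|x-y|)\geq C$.
\end{theorem}

There is no shortage of positions that could be won. By
Theorem~\ref{th:main} applied to a constant algorithm, about half of
$X_N$ consists of N-positions for large $N\in S$. Strips along the axes
have to be excluded for every two-heap subtraction game, since its rows
and columns are eventually periodic~\cite{LSY}.

\subsection{Cellular Automata}

We use cellular automata (CA) with an alphabet $A$, a transition function
$\delta\colon A^3\to A$ and a blank symbol $\Ld$ such that
$\delta(\Ld,\Ld,\Ld)=\Ld$. At time~0 the cell~0 holds a \emph{start
symbol} and all other cells are blank. The content of the cell $u\in\ZZ$
at time $t\geq1$ is
\[
 c(t,u)=\delta\bigl(c(t-1,u-1),\,c(t-1,u),\,c(t-1,u+1)\bigr).
\]
We put $c(t,u)=\Ld$ for $t<0$. Note that $c(t,u)=\Ld$ for $t<u$.

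Some non-blank symbols are designated as \emph{output symbols}, and each
of them has a \emph{color} 0 or~1. Some other non-blank symbols are
designated as \emph{waiting symbols}. We require that
$\delta(s_{-1},s_0,s_1)$ does not depend on $s_{-1}$ if $s_0$ is waiting.

A \emph{roof} is an unbounded nondecreasing function $h\colon\NN\to\NN$
such that $h(u+3)\leq h(u)+1$ for all~$u$.

\begin{definition}\label{def:paint}
A CA \emph{paints} a function $g\colon\NN\to\{0,1\}$ \emph{under} a roof
$h$ if the following conditions hold.
\begin{enumerate}[(i)]
\item The cells $u<0$ are always blank.
\item In a cell $u\geq0$ the first output symbol appears at time
  $u+h(u)$, and its color is $g(u)$.
\item For $u\geq0$ and $0\leq j\leq h(u)$, the symbol $c(u+j-1,u)$ is
  waiting iff $u\geq1$ and $j=h(u)>h(u-1)$.
\end{enumerate}
\end{definition}

The last condition lets a cell produce its output even if its left
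neighbor is destroyed right after producing its own. In the game, cells
will indeed be destroyed in this way.

\section{Outline of the Proofs}\label{sect:outline}

\begin{enumerate}
\item We define a hard function $g$ that is constant on long intervals.
  It is the sum modulo~2 of an error-correcting encoding of an
  $\EXP$-complete language and of a function obtained by diagonalization
  (Section~\ref{sect:color}).
\item We construct a CA that paints $g$ under a sublinear roof. It runs a
  separate copy of a Turing machine on each interval, much as the machine
  of~\cite{GV20} keeps a separate zone for each input
  (Section~\ref{sect:CA}).
\item We construct a game in which all moves are odd. Under the roof it
  simulates the CA. At the roof an output symbol eliminates the
  P-positions of one parity. This creates a checkerboard pattern, which
  then extends forever in the direction $(1,1)$
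  (Section~\ref{sect:game}).
\item As a result, there is a constant $M$ such that almost all positions
  satisfy
  \begin{equation}\label{eq:stripes}
   p(x,y)\equiv x+y+g(u)\pmod2,\qquad u=\lfloor|x-y|/M\rfloor .
  \end{equation}
  So guessing the winner amounts to guessing~$g$.
\item Against a strategy, the opponent steers the play into the simulated
  CA. There each winning move reveals a symbol of the automaton.
\end{enumerate}

The simulation under the roof builds on Fink's method~\cite{Fink}. From
it we take gates with distinct differences and a small periodic cluster
of P-positions that makes the unused positions winning;
Lemma~\ref{lm:points} corresponds to his conditions (c) and~(d). In Fink's
game the cluster and the gates lie in different planes of $\NN^3$. Here
they share a plane, all moves are odd and nonnegative, and the circuit
switches the cluster off.

\section{From Cellular Automata to Striped Games}\label{sect:game}

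Throughout this section a CA painting $g$ under a roof $h$ is fixed.

\subsection{First Step: The Difference Set}

The \emph{rules} of the CA are the \emph{start rule} and all triples
$(s_{-1},s_0,s_1)\in A^3$. The \emph{result} of the start rule is the
start symbol, and the result of a triple is the value of $\delta$ on it.
Order $A$ so that $\Ld$ comes first. Order the rules so that the start
rule comes first and triples are compared by $s_0$, then by $s_1$, then
by $s_{-1}$.

For each parity $\pi\in\{0,1\}$ we introduce one \emph{rule gate} for
every rule, and one \emph{query gate}. Number all these gates
$1,\dots,m$ so that gates of earlier rules come earlier and the two query
gates come last. The gate number $k$, of parity $\pi$, is placed at the
point
\[
 (100\cdot2^k+\pi,\;100).
\]
These gates are called \emph{horizontal}. Their images under
$(x,y)\mapsto(y,x)$ are the \emph{vertical} gates. The \emph{guards} are
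the points of the set
\[
 G=\{(x,y)\in\NN^2: x\leq4,\ y\leq4,\ x+y\leq6\}.
\]

Put $M=100\cdot2^{m+2}$. Gates and guards are the \emph{live} points of
the square $\{0,\dots,M-1\}^2$. Its other points are \emph{fillers}. Let
$\Delta\subset\ZZ^2$ be the set of vectors congruent modulo $M$ to a
difference of two live points.

\begin{lemma}\label{lm:points}
\begin{enumerate}[(a)]
\item Let $v,w,v',w'$ be live points with $v-w\equiv v'-w'\pmod M$. If
  $v\ne w$ and at least one of $v,w$ is a gate, then $v=v'$ and $w=w'$.
\item For every filler $r$ there is a guard $w$ of the opposite parity
  such that $r-w\in\NN^2\setminus\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each live point lies in $100\alpha+[0,4]^2$, where its \emph{anchor}
$\alpha$ is $(0,0)$, $(2^k,1)$ or $(1,2^k)$. Only guards share an anchor.
The differences of distinct anchors have the forms
\[
 (2^k-2^l,0),\quad(0,2^k-2^l),\quad\pm(2^k,1),\quad\pm(1,2^k),\quad
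 \pm(2^k-1,1-2^l).
\]
Each of them determines the ordered pair of anchors. This remains true
modulo $2^{m+2}$, since all coordinates are at most $2^m$ in absolute
value. A difference of live points is within distance~4, in each
coordinate, of 100 times the difference of their anchors. So in~(a) the
two pairs have the same anchors. The gate is determined by its anchor,
and then the other point is determined as well.

To prove (b), let $G'$ be the set of guards whose parity is opposite to
that of $r=(r_1,r_2)$. One of $(0,0)$, $(1,0)$, $(0,1)$ lies in $G'$ and
is at most $r$ in both coordinates. So we may assume that $r-G'$
meets~$\Delta$. Then, modulo $M$, the point $r$ is within distance~8 of
$100\alpha$ for a unique difference of anchors $\alpha$. Only pairs of
live points with this difference of anchors matter. There are three
cases.

\emph{Two distinct gates.} Some coordinate of $r$ is at least 92. The set
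$G'$ has at least two points on the corresponding axis, and both are at
most~$r$. Only one residue is forbidden, so one of them is suitable.

\emph{A gate $v$ and a guard.} Both coordinates of $r$ are at least 92,
so all guards are at most~$r$. If none is suitable, then $r-G'$ is
contained, modulo $M$, in $v-G$ or in $G-v$. The set $G'$ touches all
four sides of the square $[0,4]^2$. In the first case a translate of $G'$
lies in $G$. The translation must be zero, whence $r=v$, which is
impossible. In the second case $t-G'\subseteq G$ for some $t$, and
necessarily $t=(4,4)$. But $G'$ contains $(0,0)$ or $(1,0)$, while
neither $(4,4)$ nor $(3,4)$ is a guard.

\emph{The case $\alpha=0$.} The forbidden residues form the set
$G-G\subseteq[-4,4]^2$, and both coordinates of $r$ lie in
$[0,8]\cup[M-4,M-1]$. If $r_1\geq5$, choose $w$ from the table
\[
\begin{array}{c|ccc}
 &\ r\text{ odd}\ &\ r\text{ even},\ r_2>0\ &\ r\text{ even},\ r_2=0\\
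 \hline
 5\leq r_1\leq8&(0,0)&(0,1)&(1,0)\\
 r_1\geq M-4&(4,0)&(4,1)&(3,0)
\end{array}
\]
In each case the first coordinate of $r-w$ lies in $[5,M-5]$. The case
$r_2\geq5$ is symmetric. The remaining fillers are $(3,4)$, $(4,3)$ and
$(4,4)$. For them take $w=(0,0)$, $(0,0)$ and $(1,0)$, and note that
$(3,4),(4,3)\notin G-G$.
\qed\end{proof}

A \emph{seed} of parity $\pi$ is a query gate of parity $\pi$, or a rule
gate of parity $\pi$ whose result is an output symbol of color~$\pi$.
Seeds may be horizontal or vertical.

A \emph{wire} from a live point $v$ to a live point $w$ with
\emph{offset} $\lambda\in\NN^2$ is the vector $v-w+M\lambda$. We
introduce the following wires, \emph{only between points of opposite
parities}. In (W1)--(W3) all gates are horizontal, and the mirror images
of these wires are included too.
\begin{enumerate}[(W1)]
\item With offset $(0,0)$: from a rule gate to the gates of all earlier
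  rules, and from a query gate to all rule gates.
\item With offsets $(1,0)$ and $(0,1)$: from a gate of the start rule to
  all guards.
\item With offset $(1,1+e)$, for $e=-1,0,1$: from a gate of a triple
  $(s_{-1},s_0,s_1)$ to the query gate and to the gates of all rules
  whose result is not~$s_e$. If $s_0$ is waiting, the wires with $e=-1$
  are omitted.
\item With offset $(1,1)$: from every live point to every seed.
\end{enumerate}
Horizontal gates lie on one horizontal line, in the order of their
numbers, above and to the right of all guards. Hence every wire is an odd
vector in $[0,2M]^2$. Put $K=2M+5$ and
\[
 D=\{\text{wires}\}\ \cup\
 \{d\in\{0,\dots,K\}^2: d\text{ is odd},\ d\notin\Delta\}.
\]
This set is symmetric under the exchange of the heaps. It contains
$(K,0)$ and $(0,K)$, because $(5,0),(0,5)\notin\Delta$.

Cut the board into \emph{tiles} $Mz+\{0,\dots,M-1\}^2$, $z\in\NN^2$. We
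identify a tile with $z$ and call a position a gate, a guard or a filler
according to its residue modulo~$M$. The construction and
Lemma~\ref{lm:points} give three properties.
\begin{enumerate}[(D1)]
\item A move decreases each coordinate of the tile by at most~3.
\item The moves between live positions are exactly the following ones:
  from $v$ in a tile $z$ to $w$ in the tile $z-\lambda\in\NN^2$, for a
  wire from $v$ to $w$ with offset~$\lambda$.
\item A filler in a tile $z$ has a move to a guard in~$z$. If
  $z-(1,1)\in\NN^2$, it also has a move to a guard in that tile.
\end{enumerate}

\subsection{Second Step: Simulation under the Roof}

The \emph{diagonal} of a tile $(i,j)$ is $i-j$, and its \emph{height} is
$\min(i,j)$. We write $\tile{u,j}$ for the tile with diagonal $u$ and
height~$j$. The \emph{working zone} is
\[
 Z=\{\tile{u,j}: u\in\ZZ,\ 0\leq j\leq h(|u|)\}.
\]
Let $z\in Z$, and let $z'$ be a tile with $z-z'\in[0,3]^2$. The diagonals
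of these tiles differ by at most~3, so the roof over them differs by at
most~1. Therefore
\begin{equation}\label{eq:near}
\begin{gathered}
 z'\in Z\quad\text{or}\quad z'-(1,1)\in Z;\\
 z'\in Z\quad\text{if $z'$ has smaller height than $z$.}
\end{gathered}
\end{equation}

Put $s(i,j)=c(i,i-j)$. This symbol is blank if $i<0$ or $j<0$. For every
tile other than $(0,0)$ we have
\[
 s(i,j)=\delta\bigl(s(i-1,j),\,s(i-1,j-1),\,s(i-1,j-2)\bigr).
\]

\begin{proposition}\label{pr:zone}
The P-positions in a tile $(i,j)\in Z$ are exactly the guards, the two
horizontal gates of one rule with result $s(i,j)$, and the two vertical
gates of one rule with result $s(j,i)$. If $(i,j)\ne(0,0)$, the former
rule is a triple with $s_0=s(i-1,j-1)$.
\end{proposition}

\begin{proof}
We first specify the rule; by symmetry it is enough to treat horizontal
gates. In the tile $(0,0)$ it is the start rule. In another tile $(i,j)$,
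call a triple \emph{consistent} if $s_e=s(i-1,j-1-e)$ whenever
$(i-1,j-1-e)\in\NN^2$, except that $s_{-1}$ is arbitrary if $s_0$ is
waiting. We take the first consistent triple. The true triple of
arguments of $\delta$ is consistent, and its entries outside the board
are blank, that is, least in the order. So the first consistent triple
has the true $s_0$ and the true $s_1$. It also has the true $s_{-1}$
unless $s_0$ is waiting. In either case its result is $s(i,j)$.

We verify the values of the positions in $Z$ by induction on the total. A
filler is an N-position by~(D3). Consider a live position in a tile
$z=(i,j)\in Z$. By (D1), \eqref{eq:near} and (D3), each filler to which
it can move has a move to a guard in $Z$, and so is an N-position. Hence
only wires matter. The wires (W4) lead to the tile $z-(1,1)$, if it
exists. That tile is strictly below the roof, so neither of its two
symbols is an output symbol and all its seeds are N-positions. Thus these
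wires do not matter either. A guard has no other wires, so it is a
P-position.

In the tile $(0,0)$ no wire from a start gate is a legal move. So the
start gates are P-positions, and the other gates are N-positions by~(W1).
Let $z\ne(0,0)$. At least one of the tiles $(i-1,j)$, $(i,j-1)$ lies
in~$Z$: take one of smaller height or, if $z$ has height zero, go along
the axis. By (W2) the start gates of $z$ are N-positions.

We claim that a gate of a triple has a wire (W3) to a P-position iff the
triple is inconsistent. If all the tiles $(i-1,j-1-e)$ that belong to the
board lie in $Z$, this follows from the induction hypothesis.
By~\eqref{eq:near}, the only possible exception is the tile $(i-1,j)$,
and it occurs exactly when $u=i-j\geq1$ and $j=h(u)>h(u-1)$. In this case
$(i-1,j-1)\in Z$, and its symbol is waiting by
Definition~\ref{def:paint}(iii). A triple with a wrong $s_0$ is
inconsistent and has a wire to a P-position in $(i-1,j-1)$. A triple with
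the true $s_0$ has no wires to the exceptional tile. The claim follows.

Now (W1) shows that the gates of the first consistent triple are
P-positions, and that all other rule gates and both query gates are
N-positions.
\qed\end{proof}

The proof also shows that \emph{the only winning move from a query gate
in $Z$ leads to a gate of the distinguished rule}, in the same tile and
of the same orientation.

\subsection{Third Step: Stripes above the Roof}

Either player can keep the play near a line of slope~1. Let $d$ be the
current value of $x-y$. The player \emph{holds the line} if from now on
she plays $(K,0)$ when $x-y>d$ and $(0,K)$ otherwise. No move changes
$x-y$ by more than~$K$. So, as long as her moves are legal,
$|x-y-d|\leq K$ after each of them and $|x-y-d|\leq2K$ after each reply.

\begin{proposition}\label{pr:stripes}
Let $u=\lfloor|x-y|/M\rfloor\geq23$. Suppose that $g$ and $h$ are
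constant on $[u-22,u+22]$ and that $\min(x,y)\geq M(h(u)+4)$.
Then~\eqref{eq:stripes} holds.
\end{proposition}

\begin{proof}
By symmetry assume $x>y$. Put $u_1=u-22$, $u_2=u+22$, $H=h(u)$ and
$\pi=g(u)$. Call a tile \emph{clean} if all its positions of parity
$1-\pi$ are N-positions. Call it \emph{active} if its guards of parity
$\pi$ and at least one of its seeds of parity $\pi$ are P-positions,
while all its seeds of parity $1-\pi$ are N-positions. By (W4) and (D3),
if a tile $z$ is active, then $z+(1,1)$ is clean.

We show by induction on $t\geq0$ that $\tile{k,H+t}$ is active for
$u_1+3t\leq k\leq u_2-3t$. For $t=0$ this follows from
Proposition~\ref{pr:zone}: the horizontal symbol of the tile is an output
symbol of color $\pi$, and the vertical one is blank. For $t\geq1$ the
tile is clean. Consider a guard or a query gate of parity $\pi$ in it.
All its moves lead to positions of parity $1-\pi$, which are of three
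kinds:
\begin{itemize}
\item gates of the same tile, which is clean;
\item seeds of the active tile $\tile{k,H+t-1}$;
\item fillers in tiles $\tile{k',j}$ with $|k'-k|\leq3$ and $j\leq H+t$;
  such a tile lies in $Z$ or is clean by the induction hypothesis.
\end{itemize}
All of them are N-positions. So the guards and query gates of parity
$\pi$ are P-positions, and the tile is active.

In particular, the tiles
\begin{equation}\label{eq:bar}
 \tile{k,j},\qquad u_1+12\leq k\leq u_2-12,\quad H+1\leq j\leq H+5,
\end{equation}
are clean.

Now take any position $(x',y')$ of parity $1-\pi$ with
\begin{equation}\label{eq:half}
 y'\geq M(H+1),\qquad M(u_1+18)\leq x'-y'\leq M(u_2-18).
\end{equation}
The first player holds the line until, on her turn, the second heap has
fewer than $M(H+6)$ pebbles. Until then her moves are legal. A round
takes at most $2K<5M$ pebbles from the second heap, and the difference of
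the heaps stays within $2K$ of its initial value. So, unless she has
already won, she stops in one of the tiles~\eqref{eq:bar}. All moves are
odd, so she stops at a position of parity $1-\pi$, which is an
N-position. Therefore $(x',y')$ is an N-position.

Since $K<3M$, the position $(x,y)$ and all positions one move away from
it satisfy~\eqref{eq:half}. Thus $(x,y)$ is an N-position if its parity
is $1-\pi$, and a P-position if its parity is~$\pi$.
\qed\end{proof}

\section{From Turing Machines to Painting Automata}\label{sect:CA}

Fix integers $1\leq a<b$. The \emph{level} $\ell(u)$ of $u\geq1$ is the
number of its digits in base $2^b$, so that
$2^{b(\ell(u)-1)}\leq u<2^{b\ell(u)}$. For $\ell\geq b$ the numbers of
level $\ell$ split into \emph{lanes}, that is, intervals of length
$2^{a\ell}$ starting at multiples of $2^{a\ell}$.

\begin{proposition}\label{pr:paint}
Suppose that $g\colon\NN\to\{0,1\}$ is constant on every lane of
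sufficiently high level. Suppose also that a Turing machine computes
$g(u)$ from the binary representation of $u$ in time $o(2^{(b-1)\ell})$
and space $o(2^{a\ell})$, where $\ell=\ell(u)$. Then, after a change of
finitely many values, $g$ is painted by a CA under a roof of the form
\begin{equation}\label{eq:roof}
 h(u)=h_0+\#\{v: 1\leq v\leq u,\ \ell(v)\geq\ell_0,\
 2^{\ell(v)}\text{ divides }v\}.
\end{equation}
\end{proposition}

\begin{proof}
The constant $\ell_0\geq b$ is taken large enough, and $h_0$ is chosen
last. Call the numbers $v$ counted in~\eqref{eq:roof} \emph{steps}. They
are at least 4 apart, so $h$ is a roof. The first cell of a lane of level
at least $\ell_0$ is called a \emph{leader}.

A blank cell becomes non-blank iff its left neighbor is non-blank, and
then it stays non-blank. So the cell $u\geq0$ wakes up at time $u$, and
negative cells never do. The \emph{age} of the cell $u$ at time $t$ is
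$t-u$. When a cell computes its symbol of age $j$, it sees its own symbol
of age $j-1$ and the symbol of age $j$ of its left neighbor. The CA has
three groups of tracks.

\emph{Counters.} For each base $B\in\{2,2^a,2^b\}$, the cell $u$ at age
$j$ holds the digit of $u$ at $B^j$, or a mark saying that the digits
have ended. It also holds a carry bit, which for $u\geq1$ tells whether
$B^{j+1}$ divides~$u$. The cell~0 has no digits. Any other cell obtains
these data by adding its previous carry, or 1 at age~0, to the digit of
its left neighbor.

At age $\ell=\ell(u)$ the cell sees that the digits in base $2^b$ have
ended. Up to this moment it counts its age modulo $b$, and also exactly
up to the threshold $\ell_0$. Its previous carries in bases 2 and $2^a$
tell whether $2^\ell$ and $2^{a\ell}$ divide~$u$. So it can record
whether it is a step and whether it is a leader.

\emph{Machines.} At age $\ell$ a leader $u$ sends a signal to the right
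at speed $1/2$. The signal visits the cell $u+k$ at age $\ell+k$ and
copies the current base $2^a$ digit of that cell to a tape track. All
numbers of a lane have the same base $2^a$ digits from the position
$\ell$ on. Thus the signal writes the number $u/2^{a\ell}$ in the first
$O(\ell)$ cells of the lane. When the digits end, it returns to the
leader and becomes the head of a Turing machine, which is simulated step
by step in the usual way.

The binary length of $u/2^{a\ell}$ lies in the interval
$((b-a)\ell-b,\,(b-a)\ell]$. For distinct levels that are congruent
modulo $b$ these intervals are disjoint. So the machine can recover
$\ell$ and $u$ in time $\poly(\ell)$. It then computes $g(u)$, stores
this bit in the leader and stops. For large $\ell_0$ no head leaves its
lane. The cells of a lane are not older than its leader. Hence there is a
bound $T(\ell)=o(2^{(b-1)\ell})$ such that, in every cell of level
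$\ell$, the tracks described so far do not change after age $T(\ell)$.

For $\ell>\ell_0$ there are at least $2^{(b-1)(\ell-1)-1}$ steps of level
$\ell-1$. So we can choose $h_0\geq1$ with $h(u-1)>T(\ell(u))$ for all
$u\geq1$.

\emph{The roof.} At age $h_0$ the cell~0 displays a marker of color~0. A
displayed marker passes to the right neighbor at the next moment, that
is, at the same age. A leader that receives the marker replaces its color
by the stored bit. A cell that is not a step displays the marker at once.
A step holds it for one moment and then displays it. Symbols with a
displayed marker are the output symbols, and symbols with a held marker
are the waiting symbols. A cell with a waiting symbol ignores its
neighbors and leaves its other tracks unchanged.

By induction, the cell $u\geq1$ receives the marker at age $h(u-1)$ and
displays it at age $h(u)$. By the choice of $h_0$ its other tracks are
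already stable when the marker arrives. So the stored bits are ready in
time, and ignoring the neighbors does not disturb those tracks. All
conditions of Definition~\ref{def:paint} hold, with the color $g(u)$
whenever $\ell(u)\geq\ell_0$.
\qed\end{proof}

\begin{corollary}\label{cor:stripes}
Let $g$ be as in Proposition~\ref{pr:paint}, and let $D$ be the game
built in Section~\ref{sect:game} from the resulting CA.
Then~\eqref{eq:stripes} holds on all but an $O(N^{-1/b})$ fraction of
$X_N$, and on all but an $O(N^{-1/b})$ fraction of $Y_N$.
\end{corollary}

\begin{proof}
By~\eqref{eq:roof}, $h(N)=O(N^{1-1/b})$. Every leader is a step, so the
painted function and the roof change only at steps. By
Proposition~\ref{pr:stripes}, an exceptional position of $X_N$ has
$u=O(1)$, or has $u$ within distance 22 of a step, or has
$\min(x,y)<M(h(N)+4)$. Each value of $u$ corresponds to at most $2M$
positions of $X_N$. So there are $O(N^{1-1/b})$ exceptions. For $Y_N$,
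sum over the totals up to $2N$.
\qed\end{proof}

\section{A Hard Coloring of the Stripes}\label{sect:color}

Let $b$ be a large integer and $a=\lceil\gamma(b+1)\rceil+2$. Then
$a+2<b$. We put $g=0$ on finitely many low levels and define it on each
sufficiently high level $\ell$.

Split the level into consecutive \emph{groups} of length $2^{(a+2)\ell}$.
Split each group into $2^\ell$ \emph{blocks} of length $2^{(a+1)\ell}$.
A block consists of $2^\ell$ lanes. Let $z(u)\in\{0,1\}^\ell$ be the
number of the lane of $u$ within its block. For $u$ in a block $I$ we put
\begin{equation}\label{eq:g}
 g(u)=f_\ell(z(u))\oplus\chi(I),
\end{equation}
where the function $f_\ell$ and the bits $\chi(I)$ are defined below.

\subsection{Encoding a Complete Language}

We need two known results. The idea of combining them in a uniform
worst-case to average-case reduction is due to Trevisan and
Vadhan~\cite{TV}.

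\begin{lemma}[Sudan, Trevisan and Vadhan~\cite{STV}]\label{lm:code}
For all $m$ and all $\eps=2^{-k}$ there is a binary code for $m$-bit
messages with the following properties. Its length is an explicitly given
power of two, and encoding takes time $\poly(m/\eps)$. A probabilistic
decoder with oracle access to a word $r$ runs in time
$\poly(\log m,1/\eps)$ and outputs a list of probabilistic oracle
programs with the same time bound. If $r$ agrees with the encoding of a
message in at least a $1/2+\eps$ fraction of places, then with
probability at least $2/3$ the list contains a program that, with the
oracle $r$, computes each bit of the message with probability at least
$2/3$.
\end{lemma}

\begin{lemma}[Babai, Fortnow and Lund~\cite{BFL}]\label{lm:check}
Every $\EXP$-complete language $L_0$ has an \emph{instance checker}. This
is a probabilistic polynomial time oracle algorithm that answers ``yes'',
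``no'' or ``fail'' to the question whether $w\in L_0$. With the oracle
$L_0$ it gives the right answer with probability at least $2/3$. With any
oracle it gives the opposite answer with probability at most $1/3$.
\end{lemma}

Fix an $\EXP$-complete language $L_0$ decidable in time $2^{O(|w|)}$. Let
$s=\lfloor\ell^{1/3}\rfloor$. The \emph{table} of level $\ell$ is the
characteristic vector of $L_0$ on the words of length at most~$s$. For
$k=1,\dots,s$, let $E_k$ be the encoding of the table by the code of
Lemma~\ref{lm:code} with $\eps=2^{-k}$. We view $E_k$ as a Boolean
function of $O(s)$ bits. Since $s^2=o(\ell)$, we can cut consecutive
fields $z_1,\dots,z_s$ of the appropriate lengths from
$z\in\{0,1\}^\ell$. Put
\[
 f_\ell(z)=E_1(z_1)\oplus\dots\oplus E_s(z_s).
\]
This function is computable in time $2^{O(s)}$.

\subsection{Balancing against All Algorithms}

The bits $\chi(I)$ come from a diagonalization of the kind used in
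average-case time hierarchies~\cite{Wilber,GGH}, carried out by the
method of conditional expectations~\cite{Raghavan}. The tile size $M$
depends on the machine computing $g$, so it is not yet known. We
therefore diagonalize against all tile sizes as well.

A \emph{test} of level $\ell$ is a triple $\tau=(\A,\mu,N)$. Here $\A$ is
a Turing machine with a description of at most $\ell$ bits, $\mu$ is an
integer with $1\leq\mu\leq\ell$, and $N\in S$ is at most $2^{(b+1)\ell}$.
In a test, $\A$ is stopped after $2^{(a-1)\ell}$ steps, and its answer is
taken to be 0 if it has not produced a bit.

\begin{proposition}\label{pr:balance}
For large $b$ the bits $\chi(I)$ can be chosen so that $g$ satisfies the
assumptions of Proposition~\ref{pr:paint} and the following holds. For
every group $J$ and every test $(\A,\mu,N)$ of the same sufficiently high
level $\ell$,
\begin{equation}\label{eq:balance}
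 \Biggl|\sum_{\substack{(x,y)\in X_N\\ u=\lfloor|x-y|/\mu\rfloor\in J}}
 (-1)^{\A(x,y)+N+g(u)}\Biggr|\leq2^{-\ell/3}\,|J| .
\end{equation}
\end{proposition}

\begin{proof}
Let $Q$ be the number of tests of level $\ell$. For large $\ell$ we have
$Q\leq2^{(\beta b+3)\ell}$. For a test $\tau$ and a block $I$ put
\[
 r(\tau,I)=\sum_{\substack{(x,y)\in X_N\\ u=\lfloor|x-y|/\mu\rfloor\in I}}
 (-1)^{\A(x,y)+N+f_\ell(z(u))}.
\]
This sum has at most $2\ell|I|$ terms. Put
$W=2\ell\cdot2^{(a+1)\ell}\cdot2^{\lceil\ell/2\rceil}$ and
$\xi(\tau,I)=(-1)^{\chi(I)}r(\tau,I)/W$. Then
$|\xi(\tau,I)|\leq2^{-\ell/2}$.

We choose the bits of the blocks of $J$ from left to right. Consider the
potential
\[
 \Phi=\sum_\tau\Bigl(\prod_I\bigl(1+\xi(\tau,I)\bigr)
 +\prod_I\bigl(1-\xi(\tau,I)\bigr)\Bigr),
\]
where the products are over the blocks of $J$ already treated. Initially
$\Phi=2Q$. The two choices of the next bit give potentials whose average
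is the current one. We choose the bit giving the smaller potential, and 0
in case of a tie. So at the end every product is at most $2Q$.

We have $1+\xi\geq\exp(\xi-\xi^2)$ for $|\xi|\leq1/2$, and
$\sum_I\xi(\tau,I)^2\leq1$. Hence
$|\sum_I\xi(\tau,I)|\leq1+\ln(2Q)=O(\ell)$ for every test. The left side
of~\eqref{eq:balance} is therefore $O(\ell W)=O(\ell^22^{-\ell/2}|J|)$,
which proves the inequality for large~$\ell$.

To compute $g(u)$, a machine carries out this process for the group
of~$u$. For each of the $2^\ell$ choices it goes through the $Q$ tests
and recomputes the numbers $r(\tau,I)$ from scratch. For one test this
takes at most $2\ell\cdot2^{(a+2)\ell}$ runs of at most $2^{(a-1)\ell}$
steps each. The potentials are computed exactly, as fractions with
denominator $W^{2^\ell}$. So all data other than the simulated tape
occupy $2^\ell\poly(\ell)$ cells, and a one-tape machine can carry them
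along with the simulated head. Thus there is a constant $C_0$,
independent of $a$ and $b$, such that for large $\ell$ the computation
takes
\[
 \text{time at most }2^{(\beta b+2a+C_0)\ell}
 \quad\text{and space at most }2^{(a-1)\ell}\poly(\ell)+2^{C_0\ell}.
\]
Since $\gamma>0$ and $\beta+2\gamma<1$, for large $b$ we have $a>C_0$ and
$\beta b+2a+C_0<b-1$. This gives the required bounds. Finally, $g$ is
constant on lanes by~\eqref{eq:g}.
\qed\end{proof}

\section{Proofs of the Main Theorems}\label{sect:proofs}

Fix $b$ and $g$ as in Proposition~\ref{pr:balance}. Let $D$ be the game
of Corollary~\ref{cor:stripes}, with tile size $M$ and roof~$h$.

\begin{proof}[of Theorem~\ref{th:main}]
Fix $\A$ and let $N\in S$ be large. We estimate the sum of
$(-1)^{\A(x,y)+p(x,y)}$ over $X_N$, whose absolute value is
$2(N+1)\adv(\A,X_N)$. By Corollary~\ref{cor:stripes}, replacing $p(x,y)$
by $N+g(u)$ changes the sum by $O(N^{1-1/b})$.

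Call a level $\ell$ \emph{relevant} if $2^{(b+1)\ell}\geq N$. Numbers of
other levels are less than $N^{b/(b+1)}$. So the positions for which $u$
is not of a relevant level contribute $O(N^{1-1/(b+1)})$.

For large $N$ the triple $(\A,M,N)$ is a test of every relevant level.
Moreover, the clock does not interrupt $\A$, because
$N^\gamma\leq2^{(a-2)\ell}$. By~\eqref{eq:balance}, a group $J$ of a
relevant level contributes at most $N^{-1/(3b+3)}|J|$ in absolute value.
Only groups meeting $[0,N]$ contribute. They lie in $[0,2N]$, since the
length of a group does not exceed its first element. Hence the whole sum
is $O(N^{1-1/(3b+3)})$, and we can take $\eta=1/(4b+4)$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{th:exp}]
It is enough to consider $L=L_0$. By the choice of $q$ we may assume that
$n$ is large. Put $k=\lceil\log(4/\eps)\rceil\leq n^{1/4}+3$.

Consider a position of $X$ for which $u=\lfloor|x-y|/M\rfloor$ has level
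$\ell\geq n/(2b)$. All but an $O(N^{-1/2})$ fraction of $X$ are of this
kind. We have $k\leq\lfloor\ell^{1/3}\rfloor$, so $z(u)$ has a
field~$z_k$. Change this field in all possible ways, keeping the other
bits of~$u$. For each resulting number $u'$, add $M(u'-u)/2$ to the
larger coordinate of the position and subtract the same amount from the
smaller one. We call the set of points obtained the \emph{fiber} of the
position.

Two fibers either coincide or are disjoint. The points of a fiber are
indexed by the values of~$z_k$. They have the same total, and the
corresponding numbers $u'$ lie in one block. By~\eqref{eq:g}, the right
side of~\eqref{eq:stripes}, restricted to a fiber, is the codeword $E_k$
or its complement.

A fiber has diameter $O(2^{(a+1)\ell})=O(N^{1-1/b})$. So the fibers
contained in $X$ cover all but an $O(N^{-1/b})$ fraction of~$X$. For a
position $v$ in such a fiber, let $\theta(v)$ be the absolute value of
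the average of $(-1)^{F+E_k}$ over the fiber. For other $v\in X$ put
$\theta(v)=0$. By Corollary~\ref{cor:stripes}, the average of $\theta$
over $X$ is at least
\[
 2\eps-O(N^{-1/b})\geq\eps .
\]
Hence $\theta(v)\geq\eps/2$ for at least an $\eps/2$ fraction of $X$. On
the fiber of such a position, $F$ or its complement agrees with $E_k$ in
at least a $1/2+\eps/4\geq1/2+2^{-k}$ fraction of places.

The algorithm $R$ samples $O(1/\eps)$ positions of~$X$. Whenever the
fiber of a sample is defined and lies in $X$, it runs the decoder of
Lemma~\ref{lm:code} on the restriction of $F$ to the fiber and on the
complement of this restriction. With probability at least $0.9$, one of
the resulting programs computes the table of its level. Replace each
program by the majority of $O(n)$ independent runs, and then fix its
coins at random. With probability at least $0.9$ the good program is then
right on all entries of its table. In particular, it decides $L_0$ on all
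words of length at most $\lfloor(n/2b)^{1/3}\rfloor$. For a suitable $q$
these words include all queries of the checker of Lemma~\ref{lm:check} on
the input~$w$.

Finally, $R$ runs the checker $O(n)$ times with each program as the
oracle. It returns the first answer ``yes'' or ``no'' that is given by
more than half of the runs for some program. There are
$\poly(n,1/\eps)\leq2^n$ programs. By the Chernoff bound, with
probability at least $0.9$ no program yields the wrong answer and the
good program yields the right one. So $R$ succeeds with probability at
least $0.7$. All stages take time $\poly(n,1/\eps)$.
\qed\end{proof}

\begin{proof}[of Corollary~\ref{cor:bpp}]
Suppose that such an algorithm exists. Running it with independent coins
at every position of $Y_N$ defines a random function~$F$. By Chebyshev's
inequality, with probability $1-o(1)$ the advantage of $F$ is at least
half that of the algorithm. The oracle $F$ can be simulated by sampling
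its values on demand and remembering them. So Theorem~\ref{th:exp} gives
$\EXP\subseteq\BPP$. Conversely, $p$ is computable in exponential time by
dynamic programming. If $\EXP=\BPP$, a probabilistic polynomial time
algorithm computes it at every position with probability at least $2/3$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{th:play}]
Fix a strategy $\sigma$. We find $C$ for the starting positions with
$x>y$ and a given parity~$\pi$. The case $x<y$ is symmetric, and the
largest of the four constants works in general.

Let $v_u$ be the horizontal query gate of parity $\pi$ in the tile
$\tile{u,h(u)}$. By the observation after Proposition~\ref{pr:zone}, the
only winning move from $v_u$ leads to a rule gate whose result is the
output symbol of the cell~$u$. For large $u$ this symbol has color
$g(u)$. The total of $v_u$ is $O(u)$. The position $v_u$ is computable in
time $\poly(\log u)$, by counting the steps in~\eqref{eq:roof} level by
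level. Suppose that $\sigma$ made the winning move at $v_u$ for all
$u\geq1$. Then $g(u)$ would be computable in time $O(u^\gamma)$, and the
right side of~\eqref{eq:stripes} would give an algorithm with advantage
$1/2-o(1)$ on $X_N$. This contradicts Theorem~\ref{th:main}. So there is
$u_0\geq1$ such that $\sigma$ does not win from $v_{u_0}$.

Let the play start at a position of parity $\pi$ with $y\geq C$ and
$x-y\geq C$. If $\sigma$ ever fails to move to a P-position, the opponent
wins by perfect play. Assume that this never happens. We show that the
opponent can bring the play to $v_{u_0}$, which is a contradiction.

He holds the line until his turn comes at a position in the working
zone~$Z$. All tiles visited meanwhile have diagonals at least $u_*$,
where $u_*=\lfloor(C-3K)/M\rfloor$. Those outside $Z$ have heights above
$h(u_*)$, so his moves are legal if $C$ is large. By (D1) he stops at
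height at least $\min(C/M,h(u_*))-6$. The roof is unbounded. So for large
$C$ he stops in a tile $\tile{u,j}\in Z$ with $u>u_0$ and $j>h(u_0)$.

He faces a P-position of parity $1-\pi$, which is live by
Proposition~\ref{pr:zone}. Using (W4), he moves to the horizontal query
gate of parity $\pi$ in $\tile{u,j-1}$. The reply must be a move to a
gate of the distinguished horizontal rule of that tile. He repeats this
until he faces such a gate in the tile $\tile{u,h(u_0)}$.

Since $h(u_0)\leq h(u-1)$, Proposition~\ref{pr:zone} and
Definition~\ref{def:paint}(iii) show that the distinguished rule is a
triple whose middle symbol is not waiting. So (W3) gives him a move to
the query gate of parity $\pi$ in $\tile{u-1,h(u_0)}\in Z$, and the reply
is forced again. Continuing in this way, he reaches $v_{u_0}$.
\qed\end{proof}

\end{document}
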